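# How Many Observations per System Does Operator Transfer Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data for learning a solution operator often come from many related systems, each observed only a few times and with unrecorded coefficients. We determine what such data are worth when the governing operators are linear, unknown, and differ by combinations of $p$ mechanisms. The noise need only be conditionally centered with bounded fourth moments. If the library of mechanisms is known, one observation per source gives the pooled rate $N^{-2\beta/(2\beta+1)}$, at a sharp additional cost $(\log n_0)^p/n_0$. Here $N$ and $n_0$ are the total and target sample sizes. If the library is unknown, the minimax rate has two phase transitions. Sources observed once are useless in the worst case. Sources observed between $2$ and $p$ times give the slower exponent $2\beta/(4\beta+1)$. Sources observed $p+1$ times restore the pooled rate. Upper and lower bounds agree up to logarithms in every regime. The proofs rest on a monotonicity property of averaged resolvents and on instruments obtained from Cramer's rule.

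## 1 Introduction

A surrogate for a physical system is expensive to train when every input–output pair requires an experiment on that system. Archives of related systems are often much larger. Such an archive may be wide and shallow: it contains many specimens or operating regimes, with a handful of measurements on each. No single source can then be estimated consistently, and it is unclear whether the sources can help collectively.

Li, Li and Tan (2026) proposed a natural model of relatedness. Source $j$ has governing operator $L+\theta_j\cdot D$, where $L$ governs the target and $D=(D_1,\dots,D_p)$ is a known library. They estimate each $\theta_j$ and refit with corrected source moments. Under support-recovery and richness conditions, this attains the pooled rate for a fixed number of large sources.

Two questions remain. First, can information accumulate across small sources? With $m$ sources, their bound is at best of order $(m/N)^{2\beta/(2\beta+1)}$, which is the rate from a single source. Second, must the library be known? Supplying it requires knowing in advance every way in which the systems can differ. We answer both questions and find that they are linked: a source needs exactly $p$ more observations to contribute at the pooled rate when the library is unknown.

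### 1.1 Our contributions

Suppose that each of $m$ sources is observed $n$ times, and put $N=n_0+mn$. Let $\beta$ be the approximation exponent of the operator class. Up to logarithmic factors, the minimax squared prediction error is as follows.

| Observations per source | Known library | Unknown library |
|---|---|---|
| $n=1$ | $N^{-\frac{2\beta}{2\beta+1}}+n_0^{-1}$ | $n_0^{-\frac{2\beta}{2\beta+1}}$ |
| $2\le n\le p$ | $N^{-\frac{2\beta}{2\beta+1}}+n_0^{-1}$ | $\min\{n_0^{-\frac{2\beta}{2\beta+1}},N^{-\frac{2\beta}{4\beta+1}}\}+n_0^{-1}$ |
| $n\ge p+1$ | $N^{-\frac{2\beta}{2\beta+1}}+n_0^{-1}$ | $N^{-\frac{2\beta}{2\beta+1}}+n_0^{-1}$ |

The upper bounds hold for general operator classes. The lower bounds are proved for the class of operators on a torus that gain two derivatives.

- *Pooled rates from one observation per source.* With a known library, we pool all sources and then undo the averaging. The estimator never estimates a source coefficient and does not use source labels. It needs no support recovery, source richness, or differentiation of noisy data. It also applies when each source has its own unknown coefficient field.

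- *Transfer without a library.* We use $p$ observations from a source as instruments for one more observation. This gives the pooled rate although $L$ and all the $D_l$ are unknown infinite-dimensional objects. The target may lie outside the convex hull of the source coefficients.

- *Exact thresholds.* We construct $p+1$ systems whose governing operators are affinely independent but whose solution operators are almost collinear. The construction shows that $p$ observations per source cannot give the pooled exponent. A spectral estimator attains the resulting slower exponent with two observations.

### 1.2 Related work

**Operator learning and transfer.** The model, the use of the resolvent identity for transfer, and the $n_0^{-1}$ common-shift obstruction come from Li, Li and Tan (2026), the closest work. Rates for a single linear operator under white noise appear in de Hoop et al. (2023). Weihs and Schaeffer (2026) study operator families indexed by a supplied task descriptor. Chemlal et al. (2026) learn shared function spaces, with a task-specific error that decreases only as $n$ grows.

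**Learning shared representations.** Kong et al. (2020), Tripuraneni et al. (2021), and Meunier et al. (2023) treat regression functions that span a fixed finite-dimensional space. Here the governing operators form an affine space, while their inverses generally span an infinite-dimensional one. Our two-observation estimator starts from the split-sample spectral step of Kong et al. and Meunier et al. A related square-root barrier occurs in Gaussian mixtures (Doss et al., 2023).

**Incidental parameters and grouped samples.** The $\theta_j$ are incidental parameters in the sense of Neyman and Scott (1948). Thresholds involving their dimension are familiar in random-coefficient panels (Chamberlain, 1992). Bonhomme et al. (2026) use products of independent observations, including determinant constructions, to handle nuisance parameters in known moment equations. In our problem the equations themselves are unknown. Matching moments along a line is an established way to prove non-identifiability (Vandermeulen and Scott, 2019; Cârstea, 2026).

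**Parametric and random equations.** Polynomial approximation of parametric resolvents is classical (Cohen et al., 2011), and we use a width theorem of Li and Zhang (2026) in one corollary. Cârstea (2026) recovers moments of a random potential from an exactly known averaged Green's operator. Our de-averaging step adapts the monotone iteration of Zarantonello (1960) to a map that is itself unknown.

### 1.3 Organization and notation

**Organization.** Section 2 describes the model and estimators. Section 3 states the results, and Section 4 discusses their scope. The appendices contain the proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\bar\theta=(1,\theta)$, and $u_1,\dots,u_p$ for the unit vectors of $\mathbb R^p$. Throughout, $n_0\ge3$ and
$$r(x)=x^{-2\beta/(2\beta+1)},\qquad \ell=\log n_0 .$$
Constants $c,C>0$ depend only on the fixed model parameters, including $p$. They never depend on $m$ or the sample sizes.

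## 2 Model and methodology

### 2.1 Functional operator model

Let $V,W$ be separable real Hilbert spaces, and let $F\in W$ be a random forcing with known law. For operators $S,T:W\to V$, the prediction inner product and norm are
$$\langle S,T\rangle=\mathbb E\langle SF,TF\rangle_V,\qquad \|T\|^2=\langle T,T\rangle .$$
All distances and projections of operators refer to this norm.

Let $H$ be a Banach space of bounded operators $W\to V$ on which $\|\cdot\|$ is a norm, and let $\mathcal A$ be its unit ball. Let $\mathbb D$ be a Banach space of perturbations, typically differential operators. For $S,T\in H$ and $D\in\mathbb D$, we require that the composition $SDT$ belongs to $H$ and satisfies
$$\|SDT\|_H\le\|S\|_H\|D\|_{\mathbb D}\|T\|_H,\qquad
\|SDT\|\le\|D\|_{\mathbb D}\min\{\|S\|_H\|T\|,\ \|S\|\,\|T\|_H\}. \tag{1}$$

Fix $0<\rho<1/\sqrt2$. For $A\in\mathcal A$ and $\|D\|_{\mathbb D}\le\rho$, define
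$$A[D]=\sum_{i\ge0}(-1)^iA(DA)^i. \tag{2}$$
This is the unique $P\in H$ with $P+ADP=A$. It also satisfies $P+PDA=A$ and $\|P\|_H\le(1-\rho)^{-1}$. If $A=L^{-1}$, then $A[D]=(L+D)^{-1}$.

The target operator is $A^{(0)}=A\in\mathcal A$. Source $j$ has operator $A^{(j)}=A[D^{(j)}]$, where $\|D^{(j)}\|_{\mathbb D}\le\rho$. Independently across tasks, we observe $n_j$ independent copies of $(F,U)$ with
$$U=A^{(j)}F+\varepsilon,\qquad
\mathbb E\{\langle\varepsilon,v\rangle_V\mid F\}=0,\qquad
\mathbb E\{\langle\varepsilon,v\rangle_V^4\mid F\}\le\sigma^4\|v\|_V^4\quad(v\in V). \tag{3}$$
Put $N=\sum_{j=0}^mn_j$. The conditional noise law is unknown and may vary with $j$ and $F$. We regard $\varepsilon$ as a sequence of coordinates, with $\langle\varepsilon,v\rangle_V$ defined as a conditional $L^4$ limit. Thus white noise is allowed.

**Example 1.** Take $V=W=L^2(\mathbb T^d)$ and $\Lambda=I-\nabla^2$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $e_i$ be a real Fourier eigenbasis with increasing eigenvalues $\lambda_i\asymp i^{2/d}$. For $s>\max(d/2,d-2)$, let $F=\sum_i\lambda_i^{-s/2}\xi_ie_i$ with independent uniform signs $\xi_i$. Define $H$ and $\mathbb D$ by the norms
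$$\|T\|_H=\max\{\|T\Lambda\|_{\rm op},\|\Lambda^{1+s/2}T\Lambda^{-s/2}\|_{\rm op}\},$$
$$\|D\|_{\mathbb D}=\max\{\|\Lambda^{-1}D\|_{\rm op},\|\Lambda^{s/2}D\Lambda^{-1-s/2}\|_{\rm op}\}.$$
Elements of $H$ gain two derivatives and elements of $\mathbb D$ lose two. Neither locality nor translation invariance is assumed. The advection–diffusion operators simulated by Li, Li and Tan (2026) correspond to $A=\Lambda^{-1}$, $D^{(j)}=\partial_j$ and $\rho=1/2$.

Our estimators rely on the following form of the resolvent identity.

**Lemma 1.** *Let $A,A'\in\mathcal A$ and $\|D\|_{\mathbb D},\|D'\|_{\mathbb D}\le\rho$. Put*
$$Z=A[D]-A'[D'],\qquad \Delta=A-A'+A(D'-D)A'.$$
*Then $\langle Z,\Delta\rangle\ge c_0\|\Delta\|^2$ and $\|Z\|\le C_0\|\Delta\|$, where $c_0=(1-2\rho^2)(1+\rho)^{-2}$ and $C_0=(1-\rho)^{-2}$.*

Each observation defines a score $X$ through $\langle X,S\rangle:=\langle U,SF\rangle_V$. For a finite-dimensional $E\subset H$ with orthonormal basis $(S_a)$, put $\Pi_EX=\sum_a\langle X,S_a\rangle S_a$. In task $j$, this is unbiased for $\Pi_EA^{(j)}$.

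We fix approximation spaces $E_k\subset H$ of dimension at most $k$ and write $\Pi_k=\Pi_{E_k}$. The *target-only estimator* averages $\Pi_kX$ over the target sample, with $k\asymp n_0^{1/(2\beta+1)}$, and projects onto $\mathcal A$. All procedures below return this estimator when $N<2n_0$.

### 2.2 Transfer estimator via de-averaging

Suppose that every $D^{(j)}$ lies in a known set $\mathcal D$ of perturbations of norm at most $\rho$. Pooling the sources estimates $B=\mathcal T(A)$, where
$$\mathcal T(A')=\sum_{j=1}^m\frac{n_j}{N-n_0}A'[D^{(j)}].$$
By Lemma 1, $\mathcal T$ is strongly monotone. If it were known, we could recover $A$ by iterating $A'\mapsto A'+h\{B-\mathcal T(A')\}$.

Although $\mathcal T(A')$ is unknown, it lies near a low-dimensional space determined by $A'$. Define
$$\delta_K=\sup_{A'\in\mathcal A}\ \inf_{E\subset H,\ \dim E\le K}\ \sup_{D\in\mathcal D}\operatorname{dist}(A'[D],E).$$
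For each $A'$, choose a space $E(A')$ of dimension at most $K$ whose error is at most $\delta_K+1/n_0$. Orthogonally to this space, the unknown term of the iteration is negligible. Within it, we use target data.

Set $h=c_0/C_0^2$ and $\kappa=(1-c_0^2/C_0^2)^{1/2}$. Let $t_*$ be the largest positive integer with $(1-\kappa)\kappa^{t_*-1}n_0\ge1$, or zero if there is none. Form disjoint target blocks of sizes $b_t=\lfloor(1-\kappa)\kappa^{t_*-t}n_0\rfloor$ for $1\le t\le t_*$.

(i) **Pooling.** Let $\widehat B$ average $\Pi_kX$ over all source observations, with $k=\lceil N^{1/(2\beta+1)}\rceil$.

(ii) **De-averaging.** Start from $\widehat A_0=0$. At step $t$, put $E=E(\widehat A_{t-1})$ and
$$\widehat A_t=\operatorname{Proj}_{\mathcal A}\Bigl\{(I-\Pi_E)(\widehat A_{t-1}+h\widehat B)+\frac1{b_t}\sum_{X\text{ in block }t}\Pi_EX\Bigr\}. \tag{4}$$

The output is $\widehat A=\widehat A_{t_*}$. There are $O(\log n_0)$ steps, each consisting of linear operations and a convex projection.

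### 2.3 Transfer without a library

Now let $D^{(j)}=\theta_j\cdot D$ with $|\theta_j|\le1$, where $D=(D_1,\dots,D_p)$ is unknown, and let $n_j=n$ for every source. Write
$$\Xi=\{(A,D):A\in\mathcal A,\ \|x\cdot D\|_{\mathbb D}\le\rho|x|\text{ for all }x\in\mathbb R^p\}.$$
We abbreviate $A_\theta=A[\theta\cdot D]$ and $A'_\theta=A'[\theta\cdot D']$. Expanding (2) in powers of $\theta$ defines coefficients $C_\alpha(A,D)\in H$. Put $q=\lceil3\ell\rceil$, so that $\rho^q\le1/n_0$.

Both procedures below use the sources to produce a finite list of candidates in $\mathcal A$. We append the target-only estimator computed from half of the target sample. The other half selects a candidate by the rule in Lemma 6. Minimizations are carried out to accuracy $1/n_0$ over countable dense sets.

**Instruments from $p+1$ observations.** The resolvent identity gives
$$A-A_\theta=\sum_l\theta_lAD_lA_\theta,$$
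which is a linear system for $\theta$. By Cramer's rule, $\theta$ is a ratio of polynomials of degree at most $p$ in $A_\theta$. We show that the denominator can be chosen positive. The polynomials are unknown, so we use all monomials in a fixed number of coordinates.

Divide each source into groups of size $p+1$, discarding remainders. This gives $M$ groups with scores $X_{g1},\dots,X_{g,p+1}$. Let $k_0$ be the constant in Lemma 7, and let $(S_a)_{a\ge1}$ be an orthonormal basis of $E_{k_0}$. Put $x_0(T)=1$ and $x_a(T)=\langle T,S_a\rangle$. For $\mathbf a\in\{0,\dots,\dim E_{k_0}\}^p$, define
$$\phi_{\mathbf a}(T)=\prod_{i=1}^px_{a_i}(T),\qquad
\widehat B_{\mathbf a}=\frac1M\sum_{g=1}^M\Bigl\{\prod_{i=1}^px_{a_i}(X_{gi})\Bigr\}\Pi_kX_{g,p+1},$$
where $k=\lceil M^{1/(2\beta+1)}\rceil$.

Consider all arrays $(\nu_{\mathbf a\alpha})_{\mathbf a,|\alpha|\le q}$ with entries in a grid of mesh $p^{-q}/n_0$ on $[-C,C]$, for a sufficiently large $C$. For each array, list the first component of a solution to
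$$\min_{(A',D')\in\Xi}\ \max_{\mathbf a}\Bigl\|\widehat B_{\mathbf a}-\sum_{|\alpha|\le q}\nu_{\mathbf a\alpha}C_\alpha(A',D')\Bigr\|. \tag{5}$$

**A spectral list from two observations.** Divide the source samples into $M$ within-source pairs. Put $k=\lceil M^{1/(4\beta+1)}\rceil$ and $K=\binom{q+p}{p}$. Let $\widehat\Gamma$ be the symmetric part of $M^{-1}\sum_g\Pi_kX_{g1}\otimes\Pi_kX_{g2}$. Let $\widehat E$ span its $K$ leading eigenvectors, with $\widehat E=E_k$ if $\dim E_k\le K$.

Take $1/n_0$-nets of the unit ball of $\mathbb R^p$ and of a ball of large constant radius in $\widehat E$. For each choice $(\vartheta_i,G_i)_{i=0}^p$ from these nets, list the first component of a solution to
$$\min_{(A',D')\in\Xi}\ \max_{0\le i\le p}\|A'_{\vartheta_i}-G_i\|. \tag{6}$$

## 3 Theoretical results

### 3.1 Assumptions

**Assumption 1 (Regularity and moments).** The ball $\mathcal A$ is compact in prediction norm. For some $\beta>1/4$ and all $T\in H$ and $k\ge1$,
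$$\|T-\Pi_kT\|\le Ck^{-\beta}\|T\|_H,\qquad \mathbb E\|TF\|_V^8\le C\|T\|^8.$$

The first inequality makes $r(n_0)$ the target-only rate. When $H$ is a Hilbert space, it follows from the eigenvalue decay $k^{-2\beta}$ assumed by Li, Li and Tan (2026). Example 1 satisfies (1) and Assumption 1 with $\beta=(2s+4-d)/(4d)$; see Appendix C.

**Assumption 2 (Diversity and visibility).** For some $\tau>0$,
$$\frac1m\sum_{j=1}^m\bar\theta_j\bar\theta_j^\top\succeq\tau I_{p+1},\qquad
\|A(x\cdot D)A\|\ge\tau|x|\quad(x\in\mathbb R^p).$$

The first condition says that the sources vary in every library direction, and it implies $m\ge p+1$. The second says that every such direction affects predictions to first order. Our upper bounds use Assumption 2 only when the library is unknown.

### 3.2 Non-asymptotic upper bounds

**Theorem 2 (Known library).** *Under Assumption 1, for all $m,K\ge1$, all $n_j\ge1$ and all $D^{(j)}\in\mathcal D$, the estimator (4) satisfies*
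$$\mathbb E\|\widehat A-A\|^2\le C\Bigl\{r(N)+\delta_K^2+\frac K{n_0}\Bigr\}.$$

The bound does not depend on how the observations are divided among sources.

**Corollary 3.** *In Theorem 2, a suitable choice of $K$ gives the following bounds.*

*(a) If $\mathcal D$ lies in a $p$-dimensional space, the risk is at most $C\{r(N)+\ell^p/n_0\}$.*

*(b) Suppose that $\mathcal D$ is compact and can be uniformly approximated in $\mathbb D$ by $k$-dimensional spaces with error $O(k^{-\gamma})$. For every $0<\gamma'<\gamma$, the risk is at most*
$$C\Bigl\{r(N)+n_0^{-\frac{2(\beta+\gamma')}{2(\beta+\gamma')+1}}\Bigr\},$$
*where $C$ also depends on $\mathcal D$ and $\gamma'$.*

Part (b) covers sources with different unknown diffusion fields. In Example 1 with integer $s$, take $D^{(j)}=-\nabla\cdot(a_j\nabla)$, where the $a_j$ lie in a small ball of $C^{s+1+v}$. Then $\gamma=v/d$. With enough sources, any $v>0$ improves the target-only exponent, even if each field is observed through just one experiment.

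**Theorem 4 (Unknown library).** *Suppose that $(A,D)\in\Xi$ and Assumptions 1 and 2 hold.*

*(a) If $n\ge p+1$, the estimator based on (5) satisfies*
$$\mathbb E\|\widehat A-A\|^2\le C\Bigl\{r(N)+\frac{\ell^{p+1}}{n_0}\Bigr\}.$$

*(b) If $n\ge2$, the estimator based on (6) satisfies*
$$\mathbb E\|\widehat A-A\|^2\le C\Bigl[\min\Bigl\{r(n_0),\ (\log N)^{p+1}N^{-\frac{2\beta}{4\beta+1}}\Bigr\}+\frac{\ell^{p+1}}{n_0}\Bigr].$$

In part (a), the nonparametric term has no logarithmic loss. The result covers both $p+1$ large sources and arbitrarily many sources of size $p+1$.

### 3.3 Minimax lower bounds

In Example 1, let $\mathcal P$ contain all laws (3) with $(A,D)\in\Xi$, $|\theta_j|\le1$ and $n_j=n$ for $j\ge1$ that satisfy Assumption 2. Define
$$R^*_{\rm un}=\inf_{\widehat A}\sup_{\mathcal P}\mathbb E\|\widehat A-A\|^2.$$
Define $R^*_{\rm kn}$ in the same way, but allow the estimator to depend on $D$.

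**Theorem 5.** *Fix $p,d,s,\rho,\sigma$. There is $\tau_0>0$ such that the following hold for $0<\tau\le\tau_0$ and $m\ge p+1$.*

*(a) For every $n\ge1$, $R^*_{\rm un}\ge R^*_{\rm kn}\ge c\{r(N)+n_0^{-1}\}$.*

*(b) If $n=1$, then $R^*_{\rm un}\ge c\,r(n_0)$.*

*(c) If $2\le n\le p$, then $R^*_{\rm un}\ge c\min\{r(n_0),N^{-2\beta/(4\beta+1)}\}$.*

*(d) If $n=1$, then $R^*_{\rm kn}\ge c\,\ell^p/n_0$.*

Together with the upper bounds, Theorem 5 establishes the table in Section 1.1. For $n=1$, both rates are exact up to constants:
$$R^*_{\rm kn}\asymp r(N)+\frac{(\log n_0)^p}{n_0},\qquad R^*_{\rm un}\asymp r(n_0).$$

Parts (b) and (c) use systems of the form
$$A_i=A_\circ+iJ+(-1)^i\binom pi Y,\qquad 0\le i\le p,$$
where $Y$ is the unknown nonparametric component. Inversion bends the line $A_\circ+iJ$ into a curve spanning $p$ dimensions, so Assumption 2 holds. The coefficients of $Y$ annihilate every polynomial in $i$ of degree below $p$. With $n\le p$ observations, the source law therefore depends on $Y$ only at second order. The target is $A_0$, so the obstruction occurs even when a positive fraction of the sources have the target operator.

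## 4 Discussion

A source can contribute at the pooled rate while remaining far too small to calibrate. With a known library, the average of the source operators retains all the nonparametric information. With an unknown library, finitely many weighted averages do so, and the weights need degree $p$ in the worst case.

These conclusions have limits. We assume a common known forcing law and perturbations of relative size below $1/\sqrt2$. The lower bounds use noise that may depend on the source and the forcing, as (3) permits, and they do not impose spatial smoothness on it. The thresholds may change under a specified Gaussian law. Our constants depend on $p$, so the results do not replace the sparse, high-dimensional guarantees of Li, Li and Tan (2026). Their richness condition also excludes the common shift behind our $n_0^{-1}$ term.

The estimators in Theorem 4 establish attainability but require many nonconvex fits. Efficient versions, exact logarithmic factors for $n\ge2$, and nonlinear governing equations remain open.

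# Appendices

## A Proofs of the main results

We use two consequences of Assumption 1 throughout. First, compactness gives $\|T\|\le C\|T\|_H$, so (3) and Cauchy–Schwarz imply
$$\mathbb E\langle X,S\rangle=\langle A^{(j)},S\rangle,\qquad \mathbb E\langle X,S\rangle^4\le C\|S\|^4. \tag{7}$$
An average of $b$ independent scores, projected on a $k$-dimensional space, therefore has variance at most $Ck/b$. In particular, the target-only estimator has risk at most $Cr(n_0)$. This proves the upper bounds when $N<2n_0$, so we assume $N\ge2n_0$ in their proofs.

Second, (1) and (2) give, uniformly over $(A,D)\in\Xi$ and $|\theta|\le1$,
$$\Bigl\|A_\theta-\sum_{|\alpha|\le q}\theta^\alpha C_\alpha(A,D)\Bigr\|\le\frac C{n_0},\qquad
\sum_{|\alpha|\le q}\|C_\alpha(A,D)\|\le Cp^q. \tag{8}$$

### A.1 Upper bounds

**Proof of Lemma 1.** Put $P'=A'[D']$ and $Y=Z+ADZ=A-P'-ADP'$. Since $P'+P'D'A'=A'$,
$$Y+YD'A'=A+AD'A'-A'-ADA'=\Delta.$$
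By (1), $\|Y-Z\|\le\rho\|Z\|$ and $\|\Delta-Y\|\le\rho\|Y\|$. Hence
$$(1+\rho)^{-2}\|\Delta\|\le\|Z\|\le(1-\rho)^{-2}\|\Delta\|.$$
If $Z\ne0$, the angle between $Z$ and $Y$ is at most $\arcsin\rho$, as is the angle between $Y$ and $\Delta$. Thus
$$\langle Z,\Delta\rangle\ge\cos(2\arcsin\rho)\|Z\|\|\Delta\|=(1-2\rho^2)\|Z\|\|\Delta\|\ge c_0\|\Delta\|^2.\qquad\blacksquare$$

**Proof of Theorem 2.** Apply Lemma 1 with $D=D'=D^{(j)}$ and average over sources. For $A'\in\mathcal A$,
$$\langle\mathcal T(A')-\mathcal T(A),A'-A\rangle\ge c_0\|A'-A\|^2,\qquad
\|\mathcal T(A')-\mathcal T(A)\|\le C_0\|A'-A\|.$$
Expanding the square gives
$$\|A'-A-h\{\mathcal T(A')-\mathcal T(A)\}\|\le\kappa\|A'-A\|. \tag{9}$$
Also $\|B\|_H\le C$, so (7) gives $\mathbb E\|\widehat B-B\|^2\le Cr(N)$.

Write $A'=\widehat A_{t-1}$ and $E=E(A')$. The expression inside the projection in (4), minus $A$, equals
$$(I-\Pi_E)\Bigl[A'-A-h\{\mathcal T(A')-\mathcal T(A)\}+h\mathcal T(A')+h(\widehat B-B)\Bigr]
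+\frac1{b_t}\sum(\Pi_EX-\Pi_EA).$$
By convexity, $\|(I-\Pi_E)\mathcal T(A')\|\le\delta_K+1/n_0$. Block $t$ is independent of $E$, so the last term has second moment at most $CK/b_t$. Projection onto $\mathcal A$ cannot increase the distance to $A$. By (9) and Minkowski's inequality, $\epsilon_t=(\mathbb E\|\widehat A_t-A\|^2)^{1/2}$ satisfies
$$\epsilon_t\le\kappa\epsilon_{t-1}+C\{\delta_K+r(N)^{1/2}+(K/b_t)^{1/2}\}.$$
Finally, $\kappa^{t_*}\le C/n_0$ and $\sum_t\kappa^{t_*-t}b_t^{-1/2}\le Cn_0^{-1/2}$. Iterating proves the theorem. $\blacksquare$

**Proof of Corollary 3.** For (a), truncating (2) at degree $q$ gives $\delta_K\le C/n_0$ with $K=\binom{q+p}{p}\le C\ell^p$.

For (b), we use the following theorem of Li and Zhang (2026). Let a map between complex Banach spaces be bounded and holomorphic on an open neighborhood of a compact set with Kolmogorov widths $O(k^{-\gamma})$. Then the image of that set has widths $O(k^{-\gamma'})$ for every $\gamma'<\gamma$.

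Complexify $H$ and $\mathbb D$. By (1) and a Neumann series, the maps $T\mapsto T+A'DT$ have uniformly bounded inverses for $A'\in\mathcal A$ and $D$ in a small complex neighborhood of $\mathcal D$. Hence $D\mapsto(A'[D])_{A'\in\mathcal A}$ extends to a bounded holomorphic map into $\ell^\infty(\mathcal A;H_{\mathbb C})$.

Apply the theorem, evaluate at $A'$, and take real parts. This gives a space of dimension at most $2k$ that approximates every $A'[D]$ within $Ck^{-\gamma'}$ in $H$, with $C$ independent of $A'$. Approximating the residual in $E_k$ gives $\delta_{3k}\le Ck^{-\beta-\gamma'}$. Optimizing $K$ completes the proof. $\blacksquare$

**Proof of Theorem 4(a).** Here $M\asymp N$. Put
$$B_{\mathbf a}=\frac1m\sum_j\phi_{\mathbf a}(A_{\theta_j})A_{\theta_j}.$$
Independence within each group and (7) show that $\widehat B_{\mathbf a}$ has mean $\Pi_kB_{\mathbf a}$ and variance at most $Ck/M$. There are boundedly many indices $\mathbf a$, and $\|B_{\mathbf a}\|_H\le C$. Therefore
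$$\epsilon:=\max_{\mathbf a}\|\widehat B_{\mathbf a}-B_{\mathbf a}\|\quad\text{satisfies}\quad\mathbb E\epsilon^2\le Cr(N).$$

Consider the grid array $\nu$ obtained by rounding $m^{-1}\sum_j\phi_{\mathbf a}(A_{\theta_j})\theta_j^\alpha$. By (8), for every $(A',D')\in\Xi$,
$$\Bigl\|\sum_{|\alpha|\le q}\nu_{\mathbf a\alpha}C_\alpha(A',D')-\frac1m\sum_j\phi_{\mathbf a}(A_{\theta_j})A'_{\theta_j}\Bigr\|\le\frac C{n_0}.$$
The true pair thus has objective value at most $\epsilon+C/n_0$ in (5). The fitted pair for this array consequently satisfies
$$\max_{\mathbf a}\Bigl\|\frac1m\sum_j\phi_{\mathbf a}(A_{\theta_j})(A_{\theta_j}-A'_{\theta_j})\Bigr\|\le2\epsilon+\frac C{n_0}.$$
Lemma 7 gives $\|A'-A\|\le C(\epsilon+1/n_0)$.

Each array has $O(\ell^p)$ entries, each with $\exp(O(\ell))$ possible values. The logarithm of the list size is therefore $O(\ell^{p+1})$, and Lemma 6 finishes the proof. $\blacksquare$

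**Proof of Theorem 4(b).** Let $\Gamma=m^{-1}\sum_j\Pi_kA_{\theta_j}\otimes\Pi_kA_{\theta_j}$. We use Theorem I of Tropp (2016), which implies that independent centered square matrices $Y_g$ of size at most $k$ satisfy
$$\mathbb E\Bigl\|\sum_gY_g\Bigr\|_{\rm op}\le C\log(2k)\Bigl\{v^{1/2}+\bigl(\mathbb E\max_g\|Y_g\|_{\rm op}^2\bigr)^{1/2}\Bigr\}.$$
Here $v$ is the larger of $\|\sum\mathbb EY_gY_g^*\|_{\rm op}$ and $\|\sum\mathbb EY_g^*Y_g\|_{\rm op}$.

Take $Y_g$ to be the centered version of $\Pi_kX_{g1}\otimes\Pi_kX_{g2}$. Independence and (7) give $v\le CMk$ and $\mathbb E\|Y_g\|_{\rm op}^4\le Ck^4$. Since $\beta>1/4$, we have $k\le C\sqrt M$, and hence
$$\mathbb E\|\widehat\Gamma-\Gamma\|_{\rm op}\le C\log(2k)\{\sqrt{k/M}+kM^{-3/4}\}\le C\log(2k)\sqrt{k/M}.$$

By (8), all $\Pi_kA_{\theta_j}$ lie within $C/n_0$ of one subspace of $E_k$ of dimension at most $K$. Among subspaces of its dimension, $\widehat E$ maximizes $\operatorname{tr}(\Pi_E\widehat\Gamma)$. Comparing the two spaces gives
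$$\epsilon^2:=\frac1m\sum_j\operatorname{dist}(A_{\theta_j},\widehat E)^2
\le Ck^{-2\beta}+Cn_0^{-2}+2K\|\widehat\Gamma-\Gamma\|_{\rm op}.$$
Thus
$$\mathbb E\epsilon^2\le C(\log N)^{p+1}N^{-2\beta/(4\beta+1)}+Cn_0^{-2}.$$

Discard the sources with $\operatorname{dist}(A_{\theta_j},\widehat E)^2>4\epsilon^2/\tau$. They form a fraction at most $\tau/4$. Since $|\bar\theta_j|^2\le2$, the remaining sources satisfy $m^{-1}\sum\bar\theta_j\bar\theta_j^\top\succeq(\tau/2)I$. By Cauchy–Binet, some $p+1$ of them have $\det(\bar\theta_{j_0},\dots,\bar\theta_{j_p})^2\ge(\tau/2)^{p+1}$. This matrix has bounded entries, so its inverse is bounded.

Choose $\vartheta_i$ and $G_i$ to be the net points nearest to $\theta_{j_i}$ and $\Pi_{\widehat E}A_{\theta_{j_i}}$. By Lemma 1, $\theta\mapsto A'_\theta$ is Lipschitz uniformly over $\Xi$. Comparison with the true pair in (6) shows that the fitted pair satisfies
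$$\max_i\|A'_{\theta_{j_i}}-A_{\theta_{j_i}}\|\le C(\epsilon+1/n_0).$$
Put
$$\Delta_0=A-A',\qquad\Delta_l=A(D'_l-D_l)A',\qquad\Delta(\theta)=\Delta_0+\sum_{l=1}^p\theta_l\Delta_l. \tag{10}$$
Lemma 1 bounds each $\|\Delta(\theta_{j_i})\|$ by $C(\epsilon+1/n_0)$. Inverting the matrix above gives the same bound for $\|\Delta_0\|$.

The list has logarithmic size $O(K\ell)=O(\ell^{p+1})$ and includes a target-only estimator. Lemma 6 proves the claim. $\blacksquare$

### A.2 Lower bounds

We use Fano's inequality in the following form (Tsybakov, 2009). If $Q$ laws are within Kullback–Leibler divergence $I$ of a common law, every test among them has average error at least $1-(I+\log2)/\log Q$.

**Proof of Theorem 5.** Put $A_\circ=\Lambda^{-1}/2$ and $\sigma_0=\sigma/3$. We choose a small constant $\eta>0$ and then take $\tau_0$ sufficiently small.

*Step 1: a packing.* Let $b\ge p$ be a large integer. At least half of all $b\times b$ sign matrices have operator norm at most $C\sqrt b$. By Hoeffding's inequality, a Hamming ball of radius $b^2/4$ contains a fraction at most $e^{-b^2/8}$ of all sign matrices. We can therefore choose a set $\Omega$ of at least $e^{b^2/8}/2$ matrices with this norm bound, pairwise differing in at least $b^2/4$ entries.

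For $\omega\in\Omega$, define
$$Y_\omega=\eta b^{-1/2-2/d}\sum_{i,i'=1}^b\omega_{ii'}\,e_{2b+i}\otimes e_{b+i'}.$$
Using $\lambda_i\asymp i^{2/d}$ and $4\beta=(2s+4)/d-1$, we obtain
$$\|Y_\omega\|_H\le C\eta,\qquad
\|Y_\omega\|^2\le C\eta^2b^{-4\beta},\qquad
\|Y_\omega-Y_{\omega'}\|^2\ge c\eta^2b^{-4\beta}\quad(\omega\ne\omega'). \tag{11}$$
The input and output modes are disjoint, so $Y_\omega\Lambda Y_\omega=0$.

*Step 2: admissible systems.* Let $Je_l=\eta lA_\circ e_l$ for $l\le p$, and $Je_l=0$ otherwise. Given numbers $\psi_i$ with $\psi_0=1$ and $|\psi_i|\le2^p$, put
$$A_i=A_\circ+iJ+\psi_iY_\omega,\qquad 0\le i\le p.$$
Direct multiplication gives
$$A_i^{-1}=(A_\circ+iJ)^{-1}-4\psi_i\Lambda Y_\omega\Lambda.$$

Take target $A_0$ and library $D_i=2(A_i^{-1}-A_0^{-1})$ for $1\le i\le p$. A source of *type $i$* has coefficient $u_i/2$, where $u_0=0$, and therefore has operator $A_i$. Since $\|\Lambda Y_\omega\Lambda\|_{\mathbb D}=\|Y_\omega\|_H$, we have $\|D_i\|_{\mathbb D}\le C\eta$ and $\|A_0\|_H\le1/2+C\eta$. Thus $(A_0,D)\in\Xi$ for small $\eta$.

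For $1\le i,l\le p$,
$$A_0D_iA_0e_l=-\frac{2i}{i+1/(\eta l)}A_\circ e_l.$$
These coefficients form a rescaled Cauchy matrix, which is invertible and independent of $b$ and $\omega$. Since $\|T\|^2=\sum_l\lambda_l^{-s}\|Te_l\|_V^2$, the visibility condition holds. The diversity condition holds whenever each type has frequency at least $1/\{2(p+1)\}$. Choose $\tau_0$ so that both hold with constant $2\tau_0$.

*Step 3: proof of (a).* Take all $\psi_i=1$, so that the library does not depend on $\omega$. Assign types cyclically and use Gaussian white noise of level $\sigma_0$. The divergence from the law with $Y_\omega=0$ is at most $CNb^{-4\beta}$. Choose $b=\lceil C_1N^{1/(4\beta+2)}\rceil$ with $C_1$ large. Fano's inequality and (11) give $R^*_{\rm kn}\ge cr(N)$.

For the other term, we use the common shift of Li, Li and Tan (2026). Set $Y_\omega=0$. Replace the target by $A_0[tD_1]$ and each $\theta_j$ by $\theta_j-tu_1$, where $t=c n_0^{-1/2}$. The source laws are unchanged, and the model remains admissible for small $c$. By Lemma 1, the targets are at distance of order $t$. Their sample laws have divergence at most $Cn_0t^2$. The two-point testing bound gives $R^*_{\rm kn}\ge c/n_0$.

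*Step 4: a noise construction.* Let $z$ be standard Gaussian white noise under a reference law $\mathbb P_0$. For $v\in V$, put
$$g(v,z)=\sqrt{\pi/2}\,\sigma_0^{-1}\|v\|_V\operatorname{sign}\langle z,v\rangle_V.$$
Then
$$\mathbb E_0g(v,z)=0,\qquad \mathbb E_0\{g(v,z)\,\sigma_0\langle z,v'\rangle_V\}=\langle v,v'\rangle_V. \tag{12}$$
If $z$ instead has density at most $3/2$ with respect to $\mathbb P_0$, the centered version of $\sigma_0z$ satisfies (3). Indeed, its fourth moment in a unit direction is at most $16\cdot\frac32\cdot3\sigma_0^4\le\sigma^4$.

*Step 5: proof of (b) and (c).* Take $\psi_i=(-1)^i\binom pi$. In a source of type $i$, generate $U=A_\circ F+\sigma_0z$, where the conditional density of $z$ with respect to $\mathbb P_0$ is
$$1+i\,g(JF,z)+\psi_i\,g(Y_\omega F,z).$$
Because $\|F\|_W$ is bounded, this density lies in $[1/2,3/2]$ for small $\eta$. By (12), $\mathbb E(U\mid F)=A_iF$, so (3) holds. Give the target Gaussian white noise of level $\sigma_0$.

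Draw the source types independently and uniformly. For the observations $t=1,\dots,n$ of one source, write $g_t=g(JF_t,z_t)$ and $g'_t=g(Y_\omega F_t,z_t)$. Their marginal density with respect to the product reference law is
$$f_\omega=\frac1{p+1}\sum_{i=0}^p\prod_{t=1}^n(1+ig_t+\psi_ig'_t).$$
Let $f_*$ be the density obtained by setting every $g'_t=0$. It does not depend on $\omega$ and is at least $2^{-n}$.

In $f_\omega$, the term of first order in $g'_t$ has coefficient
$$\frac1{p+1}\sum_{i=0}^p(-1)^i\binom pi\prod_{t'\ne t}(1+ig_{t'})=0.$$
The sum vanishes because it is a $p$th difference of a polynomial of degree at most $n-1<p$. Hence $|f_\omega-f_*|\le C\sum_{t<t'}|g'_tg'_{t'}|$, and
$$\operatorname{KL}(f_\omega,f_*)\le\chi^2(f_\omega,f_*)\le C\,\mathbf 1_{\{n\ge2\}}\|Y_\omega\|^4.$$
The full sample therefore has divergence at most
$$C\{n_0b^{-4\beta}+\mathbf 1_{\{n\ge2\}}mb^{-8\beta}\}$$
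from a common law. Choose
$$b=\bigl\lceil C_1\max\{n_0^{1/(4\beta+2)},\ \mathbf 1_{\{n\ge2\}}m^{1/(8\beta+2)}\}\bigr\rceil.$$
For large $C_1$, Fano's inequality gives average testing error at least $1/2$.

When $m$ exceeds a constant $m_0$, the type frequencies are admissible with probability at least $3/4$. Every test thus has error at least $1/4$ for some $\omega$ and some admissible fixed sequence of types. By (11), $R^*_{\rm un}\ge cb^{-4\beta}$. Since $m\le N$, this proves (b) and (c). When $m\le m_0$, we have $N\le Cn_0$, and both claims follow from (a).

*Step 6: proof of (d).* By (a), we may assume that $m$ and $n_0$ exceed large constants. In this step, put $q=\lfloor c_1\ell\rfloor$ for a small $c_1>0$. Enumerate the grid $\eta\{0,1/q,\dots,1\}^p$ as $x_0,\dots,x_Q$, with $x_0=0$ and $x_l=\eta u_l$ for $1\le l\le p$. Thus $Q\asymp\ell^p$.

Let $\mu_0$ be uniform on the cube $[-p^{-1/2},p^{-1/2}]^p$, and put $f_i(\theta)=(1+\theta\cdot x_i)^{-1}$. We first show that
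$$\Bigl\|\sum_{i=0}^Qa_if_i\Bigr\|_{L^1(\mu_0)}\ge e^{-Cq}\sum_{i=0}^Q|a_i|. \tag{13}$$

Normalize $\sum|a_i|=1$ and write $f=\sum a_if_i$. A one-dimensional Lagrange polynomial of the grid has absolute coefficient sum at most $(4q/\eta)^q/q!\le e^{Cq}$. Tensor interpolation at an index with $|a_i|\ge1/(Q+1)$ therefore gives $|\sum_ia_ix_i^\alpha|\ge e^{-Cq}$ for some $\alpha$. The corresponding Taylor coefficient of $f$ is this sum times a nonzero integer. Cauchy's estimate shows that the supremum of $|f|$ on the complex unit polydisc is at least $e^{-Cq}$.

For small $\eta$, we have $|f|\le2$ on the polydisc of radius $2$. The two-constants theorem, applied in each variable, gives
$$\sup_{\text{unit polydisc}}|f|\le C\Bigl(\sup_{\text{cube}}|f|\Bigr)^c.$$
Thus the supremum on the cube is at least $e^{-Cq}$. Since $f$ has bounded gradient there, (13) follows after increasing $C$.

Put $t_i=c_2\lambda_i^{1+s/2}n_0^{-1/2}$ with $0<c_2\le1$. By (13) and Hahn–Banach, each $\omega\in\{\pm1\}^Q$ admits a function $\varphi_\omega$ with
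$$\int\varphi_\omega\,d\mu_0=0,\qquad\int f_i\varphi_\omega\,d\mu_0=\omega_it_i\quad(1\le i\le Q),\qquad
\|\varphi_\omega\|_\infty\le e^{Cq}\max_it_i\le\tfrac12.$$
The last inequality holds for small $c_1$ and large $n_0$. Define $\mu_\omega=(1+\varphi_\omega)\mu_0$.

The function $y\mapsto\int y(1+y\theta\cdot x_i)^{-1}d\mu_\omega$ has derivative in $[1/2,2]$ on $[1/2,3/2]$. It therefore takes the value $\int f_i\,d\mu_0$ at a point $y_i$ satisfying
$$t_i/2\le\omega_i(1-y_i)\le2t_i. \tag{14}$$
For $1\le i\le Q$, define
$$A^\omega e_i=y_iA_\circ e_i,\qquad(\theta\cdot D)e_i=2\lambda_i(\theta\cdot x_i)e_i.$$
On the other modes, set $A^\omega=A_\circ$ and $D=0$. The library does not depend on $\omega$, and $(A^\omega,D)\in\Xi$. The first $p$ modes verify visibility. By the choice of the $y_i$, the average $B=\int A^\omega_\theta\,d\mu_\omega$ is also independent of $\omega$.

Draw the source coefficients independently from $\mu_\omega$. Given $\theta$ and $F$, put $v_\theta=(A^\omega_\theta-B)F$ and generate $U=BF+\sigma_0z$, where $z$ has density
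$$1+g(v_\theta,z)-\int g(v_{\theta'},z)\,d\mu_\omega(\theta').$$
Since $\|v_\theta\|_V\le C\eta$ and $\int v_\theta\,d\mu_\omega=0$, Step 4 verifies (3). Averaging this density over $\theta$ gives one. With $n=1$, the source sample therefore carries no information about $\omega$.

Give the target Gaussian white noise of level $\sigma_0$. By (14), its sample law has divergence at most $Cc_2^2Q$ from the law under $A_\circ$. If $\omega$ and $\omega'$ differ in at least $Q/4$ positions, then
$$\|A^\omega-A^{\omega'}\|^2\ge c\,c_2^2Q/n_0.$$
There are at least $e^{Q/8}$ sign vectors with this pairwise separation. For small $c_2$, Fano's inequality gives testing error at least $1/2$.

Finally, $\mu_\omega\ge\mu_0/2$. After reducing $\tau_0$, Chebyshev's inequality shows that diversity holds with probability at least $3/4$ for large $m$. The last argument of Step 5 yields $R^*_{\rm kn}\ge cQ/n_0$. $\blacksquare$

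## B Auxiliary results

### B.1 Selection

The following is a standard median-of-means argument; see Lugosi and Mendelson (2019).

**Lemma 6.** *Let $G_1,\dots,G_Q\in\mathcal A$ be independent of $\lfloor n_0/2\rfloor$ target observations. There is a selection rule such that, conditionally on the list,*
$$\mathbb E\|\widehat G-A\|^2\le C\Bigl\{\min_i\|G_i-A\|^2+\frac{\log(Qn_0)}{n_0}\Bigr\}.$$

**Proof.** Put $b=\lceil8\log(Q^2n_0)\rceil$. If $b$ exceeds the sample size, the claim follows from boundedness of $\mathcal A$. Otherwise, form $b$ blocks of equal size, discarding the remainder.

For each direction $S=(G_i-G_{i'})/\|G_i-G_{i'}\|$ between distinct candidates, let $\widehat\mu(S)$ be the median of the block means of $\langle X,S\rangle$. By (7) and Chebyshev's inequality, each block mean is within $\epsilon=C\sqrt{b/n_0}$ of $\langle A,S\rangle$ with probability at least $3/4$. Hoeffding's inequality and a union bound show that all medians have this accuracy with probability at least $1-1/n_0$.

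Choose $\widehat G$ to minimize $\max_S|\widehat\mu(S)-\langle G_i,S\rangle|$, and let $G_*$ be a candidate nearest to $A$. On the preceding event, evaluation in the direction $\widehat G-G_*$ gives
$$\|\widehat G-G_*\|\le2\|G_*-A\|+2\epsilon.$$
The complementary event contributes at most $C/n_0$ to the risk. $\blacksquare$

### B.2 Instrument relevance

**Lemma 7.** *Under Assumptions 1 and 2, there is a constant $k_0$, depending only on the model parameters, such that every $(A',D')\in\Xi$ satisfies*
$$\|A'-A\|\le C\max_{\mathbf a}\Bigl\|\frac1m\sum_{j=1}^m\phi_{\mathbf a}(A_{\theta_j})(A_{\theta_j}-A'_{\theta_j})\Bigr\|.$$

**Proof.** Put $G_l=AD_lA$. For $T\in H$, define a $p\times p$ matrix and a $p$-vector by
$$\mathsf M(T)_{ll'}=\langle G_l,AD_{l'}T\rangle,\qquad \mathsf b(T)_l=\langle G_l,A-T\rangle.$$
By (1), their entries are affine in $T$, with bounded Lipschitz constants in prediction norm. The resolvent identity gives
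$$\mathsf M(A_\theta)\theta=\mathsf b(A_\theta).$$

For $x\in\mathbb R^p$, let $Y=A(x\cdot D)A_\theta$. Since $A_\theta+A_\theta(\theta\cdot D)A=A$, we have $Y+Y(\theta\cdot D)A=x\cdot G$. Therefore
$$x^\top\mathsf M(A_\theta)x=\langle x\cdot G,Y\rangle\ge(1-\rho)\|Y\|^2\ge\frac{1-\rho}{(1+\rho)^2}\tau^2|x|^2.$$
Every eigenvalue of the real matrix $\mathsf M(A_\theta)$ has real part at least $c$. Its nonreal eigenvalues occur in conjugate pairs, so
$$w(\theta):=\det\mathsf M(A_\theta)\ge c^p.$$

Define $P_0(T)=\det\mathsf M(T)$ and $P_l(T)=\{\operatorname{adj}(\mathsf M(T))\,\mathsf b(T)\}_l$ for $1\le l\le p$. These are polynomials of degree at most $p$. With $\bar\theta$ indexed by $0,\dots,p$, Cramer's rule gives $P_l(A_\theta)=w(\theta)\bar\theta_l$. Consequently,
$$P_l(\Pi_{k_0}T)=\sum_{\mathbf a}c_{l\mathbf a}\phi_{\mathbf a}(T),\qquad
|P_l(\Pi_{k_0}A_\theta)-w(\theta)\bar\theta_l|\le Ck_0^{-\beta}. \tag{15}$$
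The coefficients $c_{l\mathbf a}$ are uniformly bounded, and $C$ does not depend on $k_0$.

Use the notation (10), and put $\mathsf d^2=\sum_{l=0}^p\|\Delta_l\|^2$ and $Z_j=A_{\theta_j}-A'_{\theta_j}$. Lemma 1 gives
$$\|Z_j\|\le C\mathsf d,\qquad\langle Z_j,\Delta(\theta_j)\rangle\ge c_0\|\Delta(\theta_j)\|^2.$$
Diversity gives $m^{-1}\sum_j\|\Delta(\theta_j)\|^2\ge\tau\mathsf d^2$. Hence, for a sufficiently large constant $k_0$,
$$\sum_{l=0}^p\Bigl\langle\frac1m\sum_jP_l(\Pi_{k_0}A_{\theta_j})Z_j,\ \Delta_l\Bigr\rangle
\ge\frac1m\sum_jw(\theta_j)\langle Z_j,\Delta(\theta_j)\rangle-Ck_0^{-\beta}\mathsf d^2
\ge c\,\mathsf d^2.$$
By (15), the left side is at most $C\mathsf d\max_{\mathbf a}\|m^{-1}\sum_j\phi_{\mathbf a}(A_{\theta_j})Z_j\|$. Since $\|A'-A\|\le\mathsf d$, the lemma follows. $\blacksquare$

## C Verification of examples

Write $\mathcal H^t$ for the Sobolev space with norm $\|\Lambda^{t/2}\cdot\|_{L^2}$. An element of $H$ maps $\mathcal H^{-2}\to L^2$ and $\mathcal H^s\to\mathcal H^{s+2}$. An element of $\mathbb D$ maps in the reverse directions. Composition proves the first inequality in (1).

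The prediction norm is the Hilbert–Schmidt norm from $\mathcal H^s$ to $L^2$. Thus
$$\|SDT\|\le\|SD\|_{L^2\to L^2}\|T\|,\qquad\|SDT\|\le\|S\|\,\|DT\|_{\mathcal H^s\to\mathcal H^s},$$
which proves the second inequality.

Let $E_k$ consist of the operators supported on the first $b=\lfloor\sqrt k\rfloor$ input and output modes. For $\|T\|_H\le1$,
$$\|T-\Pi_kT\|^2\le\sum_{i>b}\bigl\{\lambda_i^{-s}\|Te_i\|_{L^2}^2+\|\Lambda^{-s/2}T^*e_i\|_{L^2}^2\bigr\}\le2\sum_{i>b}\lambda_i^{-s-2}\le Ck^{-2\beta},$$
where $\beta=(2s+4-d)/(4d)>1/4$. This also shows that $\mathcal A$ is totally bounded. It is complete because the defining operator-norm bounds persist under entrywise limits. The eighth-moment condition is the Kahane–Khintchine inequality.

For advection, $\|\Lambda^{-1}\|_H=1$ and
$$\|x\cdot\nabla\|_{\mathbb D}=\sup_{k\in\mathbb Z^d}\frac{|x\cdot k|}{1+|k|^2}\le\frac{|x|}2.$$
For diffusion fields and integer $s$, the product rule and duality give $\|\nabla\cdot(a\nabla)\|_{\mathbb D}\le C\|a\|_{C^{s+1}}$. Jackson's theorem approximates a ball of $C^{s+1+v}$ within $O(k^{-v/d})$ in $C^{s+1}$ by a $k$-dimensional space of trigonometric polynomials. This verifies the example following Corollary 3.
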